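# Implicit Obstacle Problems of Odd Order at Least Three: Non-Uniqueness in Every Norm, and Iterative Methods for Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of quasi-variational inequalities with moving set $m(u)+K$ derives uniqueness from a small Lipschitz constant of $m$. The third-order implicit obstacle problem has been proposed as an application. We prove that no choice of norm makes this possible for all obstacles. Consider $(-1)^kD^{2k+1}$, $k\ge1$, on an interval, with boundary conditions that include those of the third-order problem. There is one Lipschitz obstacle for which, in every normed space of continuous functions containing the test functions and the natural splines of the problem, an affine $m$ with arbitrarily small Lipschitz constant produces a segment of solutions. For order three, under endpoint conditions on the obstacle, we determine the exact $C^1$ modulus of dependence on the obstacle. We obtain unique solvability and two convergent algorithms when $\operatorname{Var}(m(u)-m(v))'\le\nu\max|u'-v'|$ with $\nu<1$. The constant $1$ cannot be increased.

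**Keywords:** Quasi-variational inequalities, odd-order obstacle problems, uniqueness, fixed point methods, spline interpolation.

## 1 INTRODUCTION

Quasi-variational inequalities go back to the work of Bensoussan and Lions [2] on implicit obstacles. When the constraint set is a translate $m(u)+K$, uniqueness is usually deduced from a bound on the Lipschitz constant $\nu$ of $m$; see Noor and Oettli [3]. For an operator with monotonicity constant $\alpha$ and Lipschitz constant $\beta$, Nesterov and Scrimali [4] reached the bound $\nu<\alpha/\beta$. Wachsmuth [5] proved it sharp and improved it for potential operators. Order methods for elliptic and parabolic obstacle problems are developed in [6].

Al-Shemas [1] analyzed projection and Wiener-Hopf iterations for a general class of such inequalities, again under a smallness condition. The concrete application offered there is a third-order implicit obstacle problem. Its version with a fixed obstacle is a standard example in the theory of general variational inequalities [7]. It seems not to have been asked whether this application admits a smallness condition at all, in any norm.

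In this paper we show that it does not, and that the same holds in every odd order at least three (Theorem 5.1). Orders one, two, four, six and so on do admit such a condition. For the third-order problem we then find what replaces it: the map $m$ must be small as measured with one additional derivative. This leads to an exact stability formula, two convergent algorithms and a sharp constant (Theorems 4.1–4.3). These positive results concern order three only.

The link between the two parts is even-degree spline interpolation at the knots. Its instability in the usual norms is classical [8, 9], as is the slope recursion for quadratic splines [10]. What we need and prove is that it is unstable in every norm. We also use sign counting for splines as in [11], a weighted multiplier of the kind used by Kato [12], and rank-one maps $m$ as in the planar examples of [5].

## 2 PRELIMINARIES AND FORMULATION

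Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, let $T,g,A,m:H\to H$, and put $K(u)=m(u)+K$. The problem of [1] is to find $u$ with $g(u)\in K(u)$ and
$$\langle Tu-A(u),\,g(v)-g(u)\rangle\ge0\quad\text{whenever } g(v)\in K(u).\tag{1}$$
Suppose that $T,g$ are strongly monotone with constants $\alpha,\eta$, and that $T,g,A,m$ are Lipschitz with constants $\beta,\sigma,\gamma,\nu$. The estimate in the proof of [1, Theorem 4.1] makes (1) the fixed point problem of a contraction, and so gives uniqueness, if for some $\rho>0$
$$\sqrt{1-2\alpha\rho+\beta^2\rho^2}+\gamma\rho<1-2\nu-2\sqrt{1-2\eta+\sigma^2}.\tag{2}$$

Now fix $k\ge1$ and $j_0\in\{k-1,k\}$. Let $L=(-1)^kD^{2k+1}$, with the $2k+1$ boundary conditions
$$u^{(j)}(0)=0\quad(0\le j\le k),\qquad u^{(j)}(1)=0\quad(0\le j\le k-2\ \text{ or }\ j=j_0).\tag{3}$$
Given $\psi\in C[0,1]$ and a map $m$ with values in $C[0,1]$, the *implicit obstacle problem* is to find $u\in C^k[0,1]$ satisfying (3) such that $\mu=Lu$ is a Radon measure on $(0,1)$ and
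$$\mu\ge0,\qquad u\ge\psi+m(u),\qquad \mu\big(\{u>\psi+m(u)\}\big)=0.\tag{4}$$
When $m=0$ we speak of the *fixed obstacle* $\psi$. A continuous source $f$, with $\mu=Lu-f$, is removed by subtracting from $u$ and $\psi$ the solution of $Lu_f=f$ under (3). We therefore take $f=0$.

### SPECIAL CASES AND RELATED PROBLEMS

I. If $k=j_0=1$, then $L=-D^3$ and $u(0)=u'(0)=u'(1)=0$. This is the third-order problem (5) of [1], with the obstacle in moving-set form. The fourth derivative printed there is to be read as a third, as in [7, Example 1].

II. For the even-order operator $(-1)^kD^{2k}$ on $H_0^k$, normed by $\|u^{(k)}\|_{L^2}$, suppose that $K=\{v\ge\psi\}$ is nonempty. The problem reads $u=m(u)+P_K(-m(u))$. Since $I-P_K$ is nonexpansive, $\nu<1$ gives unique solvability.

III. For the operator $D$ with $u(0)=0$, and obstacles that are nonpositive at $0$, the problem reads $u(x)=\max_{y\le x}(\psi+m(u))^+(y)$. Hence $\nu<1$ in the maximum norm suffices.

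The following splines are used throughout. For a finite set $\Lambda\subset(0,1)$, let $V_\Lambda$ consist of the functions in $C^{2k-1}[0,1]$ that satisfy (3) and are polynomials of degree at most $2k$ between consecutive points of $\Lambda\cup\{0,1\}$. For $p\in V_\Lambda$, the measure $Lp$ has a mass $c_s(p)$ at each $s\in\Lambda$, equal to $(-1)^k$ times the jump of $p^{(2k)}$.

**Lemma 2.1.** *For $p\in V_\Lambda$,*
$$\sum_{s\in\Lambda}(1-s)\,c_s(p)\,p(s)=\Big(k+\frac12\Big)\int_0^1 (p^{(k)})^2\,dx.\tag{5}$$
*Both $p\mapsto(c_s(p))_{s\in\Lambda}$ and $p\mapsto p|_\Lambda$ are isomorphisms of $V_\Lambda$ onto $\mathbb R^\Lambda$.*

**Proof.** The function $(1-x)p$ and its first $k-1$ derivatives vanish at both ends. After $k$ integrations by parts, the left side of (5) becomes
$$\int_0^1\big[(1-x)p^{(k)}-kp^{(k-1)}\big]\,p^{(k+1)}\,dx.$$
One more integration gives (5), because $(1-x)(p^{(k)})^2$ and $p^{(k-1)}p^{(k)}$ vanish at both ends.

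If either map sends $p$ to zero, then $p^{(k)}=0$ by (5), and so $p=0$. Finally, $\dim V_\Lambda\ge(2k+1+|\Lambda|)-(2k+1)=|\Lambda|$. $\square$

We may thus define $G_s\in V_{\{s\}}$ by $c_s(G_s)=1$, and (5) gives $G_s(s)>0$. For $v\in C[0,1]$, let $\Pi_\Lambda v$ be the element of $V_\Lambda$ that equals $v$ on $\Lambda$, with $\Pi_\emptyset=0$. We put $u_\Lambda=\sum_{s\in\Lambda}G_s$.

**Lemma 2.2.** *Let $Q(p)=\sum_{j=0}^{2k}(-1)^{k+j}p^{(j)}p^{(2k-j)}$. For $p\in V_\Lambda$ and $x\notin\Lambda$,*
$$Q(p)(x)=2\sum_{s\in\Lambda,\ s<x}c_s(p)\,p(s).\tag{6}$$
*If $p$ is a polynomial of degree at most $2k$ on an interval $J$ of length $h$, then on $J$*
$$|Q(p)|\le C_k\,h^{-2k}\max_J|p|^2,\tag{7}$$
*where $C_k$ depends only on $k$.*

**Proof.** Between knots the derivative of $Q(p)$ telescopes to $2pLp=0$. At a knot $s$ only the terms $j=0$ and $j=2k$ jump, by a total of $2c_s(p)p(s)$. Each product in $Q(p)$ contains a derivative of order at most $k$, so $Q(p)(0)=0$. This proves (6). Inequality (7) follows from the equivalence of norms on polynomials and scaling. $\square$

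We say that a function *alternates* at $y_1<\dots<y_n$ if its values there are nonzero and of alternating signs.

**Lemma 2.3.** *If $p\in V_\Lambda$ alternates at $n\ge1$ points of $(0,1)$, then $s\mapsto c_s(p)$ alternates at $n$ points of $\Lambda$. In particular $n\le|\Lambda|$.*

**Proof.** Let $v$ be a continuous piecewise polynomial that alternates at $n'\ge1$ interior points and vanishes at $z$ of the two endpoints. It has $n'-1+z$ consecutive increments of alternating signs. Hence $v'$ alternates at $n'-1+z$ points that are not knots.

Apply this to $p,p',\dots,p^{(2k-1)}$. In the first $k+1$ steps, (3) supplies at least one endpoint zero per step and $2k+1$ in total. The count therefore never decreases and reaches $n+k$. The remaining $k-1$ steps leave at least $n+1$. So the step function $p^{(2k)}$ alternates at $n+1$ points, and it has $n$ jumps of alternating signs between them. $\square$

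**Lemma 2.4.** *Let $\Lambda\ne\emptyset$ and $\phi\in C[0,1]$. Suppose that $u_\Lambda-\phi$ vanishes on $\Lambda$ and is at least $c\operatorname{dist}(\cdot,\Lambda)$ for some $c>0$. If $\delta\in C^1[0,1]$, then for all small $|t|$ the function $u_\Lambda+t\Pi_\Lambda\delta$ solves the problem with the fixed obstacle $\phi+t\delta$.*

**Proof.** The function $\Pi_\Lambda\delta-\delta$ is Lipschitz and vanishes on $\Lambda$. Hence $u_\Lambda-\phi+t(\Pi_\Lambda\delta-\delta)$ is nonnegative for small $|t|$ and vanishes on $\Lambda$. The masses $1+t\,c_s(\Pi_\Lambda\delta)$ are positive for small $|t|$. $\square$

The lemma applies in particular to $\phi=\psi_\Lambda:=u_\Lambda-\operatorname{dist}(\cdot,\Lambda)$.

## 3 ITERATIVE METHODS

In Sections 3 and 4 we take $k=j_0=1$, so that
$$G_s'(x)=\min(x,s)\,\big(1-\max(x,s)\big).$$
We work in the Banach space
$$E=\{v\in C^1[0,1]: v(0)=v'(0)=v'(1)=0\},\qquad\|v\|_E=\max|v'|.$$

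**Definition 3.1.** An obstacle $\psi\in C[0,1]$ is *admissible* if $\psi(0)<0$ and its left derivative at $1$ exists and is nonpositive. For $\delta\in E$ we set
$$[\delta]=2\sup\Big|\sum_{j=1}^N(-1)^j\Delta_j\Big|,\qquad \Delta_j=\frac{\delta(x_j)-\delta(x_{j-1})}{x_j-x_{j-1}},\tag{8}$$
where the supremum, possibly infinite, is over all $N$ and all $0=x_0<x_1<\dots<x_N<1$.

Each $\psi_\Lambda$ is admissible, and adding an element of $E$ preserves admissibility.

**Lemma 3.1.** *For $\delta\in E$ we have $\sup_\Lambda\|\Pi_\Lambda\delta\|_E=[\delta]\le\operatorname{Var}\delta'$, where $\operatorname{Var}$ denotes total variation on $[0,1]$.*

**Proof.** Let $\Lambda=\{x_1<\dots<x_N\}$ and $p=\Pi_\Lambda\delta$. The function $p'$ is piecewise linear and vanishes at $0$ and $1$. Also $p'(x_{j-1})+p'(x_j)=2\Delta_j$. Hence
$$p'(x_j)=2\sum_{i=1}^j(-1)^{j-i}\Delta_i,\tag{9}$$
which gives the equality.

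By the mean value theorem, $\Delta_j=\delta'(\xi_j)$ with $0<\xi_1<\dots<\xi_N<1$. Put $\Delta_0=\delta'(0)=0$ and $\Delta_{N+1}=\delta'(1)=0$. Then
$$2\sum_{j=1}^N(-1)^j\Delta_j=\sum_{j=0}^N(-1)^j(\Delta_j-\Delta_{j+1}),$$
which gives the inequality. $\square$

### 3.1 Finitely Many Constraints

For a finite set $Z\subset(0,1)$, consider the problem of finding $u\in V_Z$ with
$$c_s(u)\ge0,\qquad u(s)\ge\psi(s),\qquad c_s(u)\,(u(s)-\psi(s))=0\qquad(s\in Z).\tag{10}$$

**Lemma 3.2.** *For each $\psi\in C[0,1]$, problem (10) has exactly one solution $S_Z\psi$. For $\delta\in E$,*
$$\|S_Z(\psi+\delta)-S_Z\psi\|_E\le[\delta].$$

**Proof.** Multiply the constraint at $s$ by $1-s$. Then (10) becomes a linear complementarity problem in the masses, with matrix $((1-s)G_t(s))_{s,t\in Z}$. By (5), the quadratic form of this matrix is positive definite. Such a problem has exactly one solution [13, Section 3.1].

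For $\Lambda\subset Z$, let $J_\Lambda$ be the set of $t\in[0,1]$ for which $\Pi_\Lambda(\psi+t\delta)$ solves (10) with obstacle $\psi+t\delta$. It is defined by finitely many affine inequalities, so it is a closed interval or empty. These sets cover $[0,1]$, since we can take for $\Lambda$ the points with positive mass.

Thus $t\mapsto S_Z(\psi+t\delta)$ is continuous and piecewise affine, and each of its slopes is some $\Pi_\Lambda\delta$. Lemma 3.1 completes the proof. $\square$

### 3.2 Passage to the Continuous Problem

We write $|Z|_*$ for the largest gap in $Z\cup\{0,1\}$.

**Lemma 3.3.** *The problem with an admissible fixed obstacle $\psi$ has exactly one solution $S\psi$. It is nonnegative, and*
$$\|S\psi\|_E\le2\sup_{0<x\le1}\frac{\psi^+(x)}{x}.\tag{11}$$
*If $|Z_n|_*\to0$, then $S_{Z_n}\psi\to S\psi$ in $E$. If $\psi_1,\psi_2$ are admissible and negative on $[0,a]$, where $0<a<1$, then*
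$$\max|S\psi_1-S\psi_2|^2\le\frac{2}{3a}\big(\|S\psi_1\|_E+\|S\psi_2\|_E\big)\max|\psi_1-\psi_2|.\tag{12}$$

**Proof.** Let $u_i$ be any solution for $\psi_i$, with measure $\mu_i$. Then $u_i'$ is concave, continuous and zero at both ends. Hence $u_i=\int G_s\,d\mu_i(s)\ge0$. There is no contact on $[0,a]$, and so
$$\int(1-s)\,d\mu_i=\frac{u_i'(a)}{a}\le\frac{\|u_i\|_E}{a}.$$
Polarization of (5) gives
$$(1-s)G_t(s)+(1-t)G_s(t)=3\int_0^1G_s'G_t'\,dx.$$
Since $0\le G_s\le1-s$ and $0\le G_s'\le1-s$, we may integrate this against $\mu_1-\mu_2$ in both variables. For $w=u_1-u_2$ we obtain
$$\frac32\int_0^1(w')^2dx=\int(1-s)\,w\,d(\mu_1-\mu_2)\le\int(1-s)(\psi_1-\psi_2)\,d(\mu_1-\mu_2).$$
The inequality holds because $w\le\psi_1-\psi_2$ almost everywhere for $\mu_1$, and $w\ge\psi_1-\psi_2$ almost everywhere for $\mu_2$. As $\max|w|^2\le\int(w')^2$, this proves uniqueness and (12).

For existence, let $|Z_n|_*\to0$ and $v_n=S_{Z_n}\psi$. Each $v_n'$ is concave, nonnegative and piecewise linear, with corners only at points where $v_n=\psi$. If $v_n\neq0$, the maximum of $v_n'$ is attained at a corner $s$, and concavity gives
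$$\psi(s)=v_n(s)\ge\tfrac12 s\,\|v_n\|_E.$$
So every $v_n$ obeys the bound in (11), which is finite because $\psi(0)<0$.

Along a subsequence, $v_n'$ converges locally uniformly on $(0,1)$ to a bounded nonnegative concave function. This limit extends continuously to $[0,1]$. Its primitive $u$ with $u(0)=0$ is the uniform limit of the $v_n$. Hence $u\ge\psi$ and $-u'''\ge0$.

On a nondegenerate closed interval where $u>\psi$, the functions $v_n'$ are eventually affine, and so they converge uniformly to an affine function. This gives the last condition in (4). It also gives $u'(0)=0$, and $u'(1)=0$ if $u(1)>\psi(1)$. If instead $u(1)=\psi(1)$, then $u\ge\psi$ implies $0\le u'(1)\le\psi'(1)\le0$. Thus $u$ is a solution.

Finally, concavity gives $0\le v_n'(x)\le2v_n'(y)$ for $\frac12\le y\le x\le1$. Together with $u'(1)=0$, this makes the convergence of $v_n'$ uniform up to $x=1$. By uniqueness the whole sequence converges. $\square$

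For admissible $\psi$ and $m:E\to E$, problem (4) is therefore the fixed point problem $u=S(\psi+m(u))$. This suggests two methods, with parameters $\alpha_n\in[0,1]$.

**Algorithm 3.1.** Starting from $u_0\in E$, compute
$$u_{n+1}=(1-\alpha_n)u_n+\alpha_nS(\psi+m(u_n)).$$

**Algorithm 3.2.** Starting from $u_0\in E$, and with finite sets $Z_n$ such that $|Z_n|_*\to0$, compute
$$u_{n+1}=(1-\alpha_n)u_n+\alpha_nS_{Z_n}(\psi+m(u_n)).$$

Each step of Algorithm 3.2 requires one finite linear complementarity problem with a positive definite matrix.

## 4 CONVERGENCE THEOREMS

We first determine, direction by direction, how the solution of the third-order problem depends on the obstacle.

**Theorem 4.1.** *For every $\delta\in E$,*
$$\sup\left\{\frac{\|S(\psi+t\delta)-S\psi\|_E}{|t|}:\ \psi\text{ admissible},\ t\ne0\right\}=[\delta].$$

**Proof.** The upper bound follows by letting $|Z|_*\to0$ in Lemma 3.2 and using Lemma 3.3. By Lemma 2.4,
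$$S(\psi_\Lambda+t\delta)-S\psi_\Lambda=t\,\Pi_\Lambda\delta$$
for small $|t|$. The lower bound now follows from Lemma 3.1. $\square$

**Theorem 4.2.** *Let $\psi$ be admissible, and let $m:E\to E$ satisfy, for some $\nu<1$,*
$$[m(u)-m(v)]\le\nu\|u-v\|_E\qquad(u,v\in E).\tag{13}$$
*This holds in particular if*
$$\operatorname{Var}\,(m(u)-m(v))'\le\nu\|u-v\|_E\qquad(u,v\in E).\tag{14}$$
*Then the third-order problem (4) has exactly one solution $u$. If $\sum\alpha_n=\infty$, both algorithms converge to $u$ in $E$. For Algorithm 3.1,*
$$\|u_{n+1}-u\|_E\le\prod_{i=0}^n\big(1-(1-\nu)\alpha_i\big)\,\|u_0-u\|_E.$$

**Proof.** By Theorem 4.1, the map $v\mapsto S(\psi+m(v))$ is a contraction of $E$ with constant $\nu$. This gives unique solvability and the assertions on Algorithm 3.1.

For Algorithm 3.2, put
$$e_n=\|u_n-u\|_E,\qquad\varepsilon_n=\|S_{Z_n}(\psi+m(u))-u\|_E.$$
Lemma 3.3 gives $\varepsilon_n\to0$, and Lemma 3.2 gives
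$$e_{n+1}\le(1-(1-\nu)\alpha_n)\,e_n+\alpha_n\varepsilon_n.$$
Given $\varepsilon>0$, we eventually have $\varepsilon_n\le(1-\nu)\varepsilon$, and then
$$e_{n+1}-\varepsilon\le(1-(1-\nu)\alpha_n)(e_n-\varepsilon).$$
Since $\sum\alpha_n=\infty$, it follows that $\limsup e_n\le\varepsilon$. $\square$

Next we show that the condition is sharp in every direction. If $[\delta]\le1$, Theorem 4.2 applies to each map $m(u)=c\,u'(b)\,\delta$ with $|c|<1$ and $b\in(0,1)$. The converse also holds.

**Theorem 4.3.** *Let $\delta\in E$ with $[\delta]>1$. There exist an admissible $\psi$, a point $b\in(0,1)$ and a number $|c|<1$ such that the third-order problem with $m(u)=c\,u'(b)\,\delta$ has a nondegenerate segment of solutions. For every $\nu>1$, this occurs for some $m$ satisfying (14), and hence (13).*

**Proof.** By Lemma 3.1 there are $\Lambda$ and $b$ such that $p=\Pi_\Lambda\delta$ satisfies $|p'(b)|>1$. Take $c=1/p'(b)$ and $\psi=\psi_\Lambda-m(u_\Lambda)$. Then
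$$\psi+m(u_\Lambda+tp)=\psi_\Lambda+t\delta.$$
By Lemma 2.4, $u_\Lambda+tp$ is a solution for all small $|t|$.

For the last assertion, fix $\theta\in(1,\nu)$. Let $\delta'$ equal $\theta/2$ on $[\varepsilon,1-\varepsilon]$ and fall linearly to zero at both ends. Then $\operatorname{Var}\delta'=\theta$. Taking $N=1$ and $x_1\to1$ in (8) gives $[\delta]\ge\theta(1-\varepsilon)$, which exceeds $1$ for small $\varepsilon$. $\square$

## 5 NON-UNIQUENESS THEOREMS

Condition (14) measures $m(u)$ with one more derivative than $u$. We now prove that measuring both in the same norm can never suffice. We return to arbitrary $k\ge1$ and $j_0\in\{k-1,k\}$.

Let $V$ be the union of the spaces $V_\Lambda$ over all finite sets $\Lambda$ of rational points. We call $V$ the space of *natural splines of the problem*. It is spanned by the functions $G_s$ with rational $s$, and each of these solves a problem with a fixed obstacle.

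**Lemma 5.1.** *For every norm $\|\cdot\|$ on $V$, the operators $\Pi_\Lambda:V\to V$, with $\Lambda$ ranging over the finite sets of rational points, are not uniformly bounded.*

**Proof.** Suppose that $\|\Pi_\Lambda p\|\le C\|p\|$ for all such $\Lambda$ and all $p\in V$. Let $N$ be large, and put
$$a=\tfrac14,\qquad h=\tfrac1{4N},\qquad x_i=\tfrac12+ih\quad(0\le i\le N),\qquad\Lambda_1=\{x_0,\dots,x_N\}.$$
Define $d=G_a-\Pi_{\Lambda_1}G_a$. Then $d$ vanishes on $\Lambda_1$, its mass at $a$ is $1$, and $\|d\|\le(1+C)\|G_a\|$. Below, $\kappa_0,\kappa_1,\kappa_2$ denote positive constants independent of $N$.

*Step 1: the size of $d$ between its knots.* Fix $\varphi\in C_c^\infty(0,\frac12)$ with $\varphi(a)=1$. Then
$$1=\langle Ld,\varphi\rangle=-\int_0^1d^{(k)}\varphi^{(k+1)}dx.$$
By the Cauchy–Schwarz inequality, $\int(d^{(k)})^2$ is bounded below independently of $N$. The left side of (5) for $d$ equals $\frac34d(a)$, so $d(a)\ge\kappa_0$.

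By (6), $Q(d)=2d(a)\ge2\kappa_0$ at every point to the right of $a$ that is not a knot. By (7), there are rational points $y_i\in(x_{i-1},x_i)$ with
$$|d(y_i)|\ge\kappa_1h^k\qquad(1\le i\le N).\tag{15}$$
For the same reason there is $y_{N+1}\in(x_N,1)$ with $d(y_{N+1})\ne0$. Put $y_0=a$.

*Step 2: $d$ alternates at $y_0,\dots,y_{N+1}$.* Suppose that $d(y_i)$ and $d(y_{i+1})$ have the same sign for some $i$. Choose $q\in V_{\Lambda_1}$ with $q(x_j)=-\operatorname{sign}d(y_j)$ for $0\le j\le N$.

For small $\tau>0$, the function $d+\tau q$ changes sign from $y_j$ to $x_j$ for every $j$. It also changes sign from $x_i$ to $y_{i+1}$. It therefore alternates at $N+3$ points. But it has at most $N+2$ knots, which contradicts Lemma 2.3.

*Step 3: a second interpolation.* Let $\Lambda_2=\{y_1,\dots,y_N\}$ and $r=\Pi_{\Lambda_2}d$. Then
$$\|r\|\le C(1+C)\|G_a\|.\tag{16}$$
The spline $r$ alternates at its $N$ knots. By Lemma 2.3 its masses $c_i=c_{y_i}(r)$ alternate as well, so all the products $c_i\,r(y_i)$ have the same sign. From (6) and (15),
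$$|Q(r)|\ge2\kappa_1h^k\sum_{i=1}^N|c_i|\qquad\text{on }[\tfrac34,1].\tag{17}$$

Take a block of $2k+2$ consecutive points $y_i$. Let $J$ be their convex hull, whose length is at most $(2k+2)h$, and let $M$ be the sum of the $|c_i|$ over the block. Since $r$ alternates on the block, each of $r,r',\dots,r^{(2k)}$ takes both signs in the interior of $J$.

It follows that $|r^{(2k)}|\le M$ in the interior of $J$. Integrating $2k$ times, each time from a zero, we get
$$\kappa_1h^k\le\max_J|r|\le M\,\big((2k+2)h\big)^{2k}.$$
Hence $M\ge\kappa_2h^{-k}$. There are $\lfloor N/(2k+2)\rfloor$ disjoint blocks, so (17) yields
$$|Q(r)|\ge2\kappa_1\kappa_2\Big\lfloor\frac N{2k+2}\Big\rfloor\qquad\text{on }[\tfrac34,1].\tag{18}$$

*Step 4: interpolation at one point.* For a rational $b\in(\frac34,1)$ we have $\Pi_{\{b\}}r=r(b)\,G_b/G_b(b)$. Therefore
$$|r(b)|\le C\,\frac{G_b(b)}{\|G_b\|}\,\|r\|,$$
and by (16) this is bounded independently of $N$.

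On $[\frac34,1]$, the function $r$ is a polynomial of degree at most $2k$. Using $2k+1$ fixed rational points $b$, we see that its coefficients are bounded independently of $N$. So $Q(r)$ is bounded there, which contradicts (18). $\square$

Let $(q_i)_{i\ge1}$ enumerate the rationals in $(0,1)$, and put
$$\chi(x)=1+\sum_{i\ge1}2^{-i}|x-q_i|,\qquad\psi_*=-\chi.$$
The obstacle $\psi_*$ is concave and Lipschitz, and it is admissible in the sense of Definition 3.1.

**Theorem 5.1.** *Let $k\ge1$ and $j_0\in\{k-1,k\}$. Let $X\subset C[0,1]$ be any linear space containing $V$ and $C_c^\infty(0,1)$, and let $\|\cdot\|_X$ be any norm on $X$. For every $\nu>0$ there is an affine map $m:X\to X$, whose linear part has rank one, such that*
$$\|m(u)-m(v)\|_X\le\nu\|u-v\|_X\qquad(u,v\in X)$$
*and problem (4) with $\psi=\psi_*$ has a nondegenerate segment of solutions in $X$.*

**Proof.** By Lemma 5.1 there are a finite set $\Lambda$ of rational points and $\delta\in V$ such that $p=\Pi_\Lambda\delta$ satisfies $\|p\|_X=1$, while $\|\delta\|_X\le\nu$. By the Hahn–Banach theorem there is a linear functional $\ell$ on $X$ of norm $1$ with $\ell(p)=1$.

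Let $s=q_i\in\Lambda$. The function $\chi(x)-2^{-i}|x-s|$ is convex. Hence there is an affine function $\lambda_s$ with
$$\lambda_s(s)=\chi(s),\qquad\chi(x)-\lambda_s(x)\ge2^{-i}|x-s|.$$
Choose $\theta_s\in C_c^\infty(0,1)$ with disjoint supports, $0\le\theta_s\le1$ and $\theta_s(s)=1$. Put $w=\sum_{s\in\Lambda}\theta_s\lambda_s\in C_c^\infty(0,1)$. Then
$$\chi-w=\Big(1-\sum_s\theta_s\Big)\chi+\sum_s\theta_s(\chi-\lambda_s).$$
This function vanishes on $\Lambda$. Since $\chi\ge1$, it is at least $c\operatorname{dist}(\cdot,\Lambda)$ for some $c>0$.

Define
$$m(u)=u_\Lambda+w+\ell(u-u_\Lambda)\,\delta,$$
which has Lipschitz constant at most $\nu$. With $\phi=\psi_*+u_\Lambda+w$, we have $u_\Lambda-\phi=\chi-w$ and
$$\psi_*+m(u_\Lambda+tp)=\phi+t\delta.$$
By Lemma 2.4, $u_\Lambda+tp$ solves (4) for all small $|t|$. $\square$

This excludes a reformulation of (4) as problem (1) under condition (2), in the following sense.

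**Corollary 5.1.** *Let $H$ be a Hilbert space of the kind allowed for $X$ in Theorem 5.1. Let $T,g,A,K$ be as in Section 2, and suppose that (2) holds with $\nu=0$. Let $B:H\to H$ be any Lipschitz map, for instance $I$ or $g$. Then it is impossible that, for every $w\in H$, every solution in $H$ of the problem with fixed obstacle $\psi_*+w$ solves (1) with the constraint set $B(w)+K$.*

**Proof.** Otherwise all the solutions in Theorem 5.1 would solve (1) with $K(u)=B(m(u))+K$. If the Lipschitz constant of $m$ is small enough, then that of $B\circ m$ satisfies (2), and (1) has only one solution. $\square$

The obstacle $\psi_*$ has corners. Our final result shows that, for order three and the maximum norm, uniqueness also fails with smooth data and an order-preserving map $m$.

**Theorem 5.2.** *Let $k=j_0=1$ and $\nu>0$. There exist an admissible $\psi\in C^\infty[0,1]$, a function $\delta\in C_c^\infty(0,1)$ with $0\le\delta\le1$, and $c\in(0,\nu)$, such that (4) with $m(u)=c\,u(1)\,\delta$ has at least three solutions.*

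**Proof.** Take $0<h<\min(\frac1{16},\frac\nu4)$, $c=4h$ and $\Lambda=\{\frac12,\frac12+h\}$. Choose $\delta\in C_c^\infty(\frac12,1)$ with $0\le\delta\le1$ and $\delta(\frac12+h)=1$. For $p=\Pi_\Lambda\delta$, formula (9) gives $p'(\frac12+h)=2/h$. Hence $p(1)=1/(2h)$ and $c\,p(1)=2$.

For admissible $\psi$, the solutions of (4) correspond, through $t=c\,u(1)$, to the zeros of
$$F_\psi(t)=c\,\big(S(\psi+t\delta)\big)(1)-t.$$
This function is continuous by Theorem 4.1. It is positive for $t<0$, since solutions are nonnegative. By (11), for $t>0$ it is at most a constant plus $(16h-1)t$, so it is negative for large $t$.

Let $t_0=c\,u_\Lambda(1)$ and $\psi_0=\psi_\Lambda-t_0\delta$. Lemma 2.4 gives $F_{\psi_0}(t_0+t)=t$ for small $|t|$. Thus, for some $\tau>0$,
$$F_{\psi_0}(t_0-\tau)<0<F_{\psi_0}(t_0+\tau).$$
By (11) and (12), these two inequalities persist for all admissible $\psi$ uniformly close to $\psi_0$. Such a $\psi$ can be chosen in $C^\infty[0,1]$, because $\psi_0(0)<0$ and $\psi_0$ is smooth near $1$ with $\psi_0'(1)=-1$. Then $F_\psi$ takes the signs $+,-,+,-$ in this order, and so it has at least three zeros. $\square$
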